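# Robust Persistence and a Theorem of G. Carlsson and F. Mémoli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson and Mémoli showed that functoriality singles out one clustering scheme, single linkage, which one outlier can ruin. We prove an existence and uniqueness theorem for schemes that tolerate outliers, in all homological degrees. We ask for functoriality under deletion as well as insertion of points, each deletion costing one unit of a density parameter. Every such extension of the Rips filtration that is correct on tight groups of points contains the chain complex of Sheehy's subdivision-Rips bifiltration as a direct summand. Consequently it has exponentially many clusters on some data sets. Under a much weaker robustness hypothesis, it is NP-hard to decide whether the output is empty. These obstructions disappear if agreement with the Rips filtration is required only through degree $k$. We construct such a scheme with chain groups of dimension $O(n^{k+2})$, computable exactly and deterministically, and show that the exponent is optimal to within one.

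## 1. Introduction

An axiomatic theory of clustering should tell us which method to use. Kleinberg [Kle02] found three reasonable axioms that no method satisfies. Carlsson and Mémoli [CM08] allowed a multiscale output, imposed functoriality, and found exactly one method. That method, single linkage, merges two clusters as soon as one stray point joins them. Its higher dimensional version, Rips persistent homology, has the same defect.

At the end of [CM08] they suggest adding density as a second parameter, and defining methods as universal solutions to lists of constraints. Their later work characterizes a two-parameter method for data supplied with a real-valued function [CM10], and exhibits many density-sensitive functors [CM13]. Neither result says which method is canonical once robustness to outliers is required.

There are several candidates. Blumberg and Lesnick [BL24] proved that Sheehy's subdivision-Rips bifiltration [She12] is Lipschitz for the Gromov–Prohorov distance, but it has exponential size. The degree-Rips bifiltration [LW15] and the constructions of [LM24, HS24] have skeleta of polynomial size, but weaker stability properties [BL24, RS24]. Lesnick and McCabe [LM24, §1.3] ask whether a bifiltration can be robust, computable and defined on all finite metric spaces. Their lower bounds concern models and approximations of subdivision-Rips, and leave open that a different construction does better.

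Our approach has two main ingredients.

**Robustness as functoriality:** We enlarge the category of inputs. Besides adding points and increasing the scale $r$, a morphism may delete $q$ points, provided that it lowers the density threshold $m$ by $q$.

**Compatible families:** In [CM08, §6] a feature is regarded as significant if it appears compatibly in many subsamples. We compute the complex of all compatible families. For subsamples that omit fewer than $m$ points, it is the subdivision-Rips complex. As in the uniqueness proof of [CM08], an unknown functor is then caught between a lower and an upper bound that coincide.

The results are as follows.

(a) Subdivision-Rips is a direct summand of every robust scheme satisfying two axioms, and it is the only minimal such scheme (Theorem 4.1).

(b) Every such scheme has at least $3^{n/3}$ clusters on some $n$-point spaces (Theorem 4.2). Computational hardness persists for any Lipschitz constant, and with no compatibility between different deletions (Corollary 4.1).

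(c) If the scheme need only agree with the Rips filtration through degree $k$, it must still have $\Omega(n^{k+1})$ clusters on some spaces. There is one with chain groups of dimension $O(n^{k+2})$ (Theorem 5.1).

Throughout, density is measured by counting points. Sections 2 and 3 introduce the outputs and the categories. Section 4 contains the uniqueness theorem and its consequences, and Section 5 the computable scheme. Section 6 returns to the bootstrap, and Section 7 discusses the scope of the results.

## 2. Persistence in scale and density

Fix a field $\mathbb K$ and a metric space $(X,d)$ with $n$ points. An *$r$-clique* is a nonempty subset of diameter at most $r$. We identify a poset with its order complex, whose simplices are the flags $p_0<\dots<p_j$.

**Definition 2.1.** An *output* is a chain complex $V$ of $\mathbb K$-vector spaces in degrees $\ge0$, with a linear map $\epsilon:V_0\to\mathbb K$ vanishing on boundaries. Maps of outputs preserve $\epsilon$. We call $V$

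- *nonempty* if $\epsilon\ne0$;
- *acyclic* if $\epsilon:V\to\mathbb K$ is a quasi-isomorphism;
- *null* if its homology is zero.

The *number of clusters* of $V$ is $\dim H_0(V)$.

A space or simplicial complex $Z$ gives an output, its chain complex $C(Z)$, where $\epsilon$ sums coefficients. Its clusters are the path components of $Z$. Our lower bounds therefore apply to methods that output spaces.

**Example 2.1.** Let $Y\subseteq X$, let $r\ge0$, and let $m\ge1$ be an integer. The *subdivision-Rips complex* $SR(Y,r,m)$ is the poset of $r$-cliques in $Y$ with at least $m$ points. For $m=1$ it is the barycentric subdivision of the Rips complex, and its clusters are those of single linkage. In general its clusters are formed by linking cliques that share $m$ points, essentially as in clique percolation [PDFV05].

**Example 2.2.** The *degree-Rips complex* $DR(Y,r,m)$ is the simplicial complex of those $r$-cliques in $Y$ each of whose points is within distance $r$ of at least $m$ points of $Y$, counting itself.

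Partitions would be too restrictive as outputs. Take three points on a line with spacing $r$. If each adjacent pair forms a block at density $2$, functoriality puts all three points in one block. This block does not survive deletion of the middle point, even at density $1$.

## 3. Categories, functors and robustness

### 3.1. Definitions and examples

**Definition 3.1.** The categories $\mathcal I\subseteq\mathcal D$ are the following two partial orders on the triples $(Y,r,m)$. There is a morphism $(Y,r,m)\to(Y',r',m')$

- in $\mathcal I$ if $r\le r'$, $m\ge m'$ and $Y\subseteq Y'$;
- in $\mathcal D$ if $r\le r'$ and $|Y\setminus Y'|\le m-m'$.

**Definition 3.2.** A *scheme* on $X$ is a functor from $\mathcal I$ to outputs. Two functors are *equivalent* if they are joined by a zigzag of natural quasi-isomorphisms. A scheme is *robust* if it is equivalent, through schemes, to the restriction of a functor from $\mathcal D$ to outputs.

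Functoriality over $\mathcal I$ is the analogue of the I-functoriality of [CM08, §6]. Any method that is functorial under isometric embeddings gives a scheme on each $X$. Robustness says that data sets differing in $q$ points have $q$-interleaved outputs, and that all these interleavings can be chosen together. This is stronger than asking for a separate interleaving for each pair. We weaken it in Section 4.3.

**Example 3.1.** If $X\subset\mathbb R^e$, the *multicover* assigns to $(Y,r,m)$ the region within distance $r$ of at least $m$ points of $Y$. Morphisms of $\mathcal D$ induce inclusions of these regions, so this scheme is robust.

**Example 3.2.** Let $B(Y,r,m)$ be the poset of $r$-cliques $\sigma\subseteq X$ with $|\sigma\cap Y|\ge m$. Morphisms of $\mathcal D$ induce inclusions of these posets. The map $\sigma\mapsto\sigma\cap Y$ is a deformation retraction onto $SR(Y,r,m)$. Hence $C(SR)$ is equivalent to $C(B)$ and is robust.

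### 3.2. Compatible families

For a functor $G$ from a finite poset to chain complexes, $\operatorname{hocolim}G$ and $\operatorname{holim}G$ are the total complexes of the usual double complexes with terms

$$\bigoplus_{p_0<\dots<p_q}G(p_0)\qquad\text{and}\qquad\prod_{p_0<\dots<p_q}G(p_q),$$

placed in degrees $q$ and $-q$ respectively; see [BK72]. Both constructions preserve quasi-isomorphisms. There are natural maps $\operatorname{hocolim}\to\operatorname{colim}$ and $\lim\to\operatorname{holim}$. A cycle in the homotopy limit consists of a cycle in each $G(p)$, homologies between these cycles, homologies between those, and so on. This is what we mean by a compatible family.

The next lemma is a form of the Mayer–Vietoris resolution of an intersection.

**Lemma 3.1.** *Let $\mathcal U$ be a nonempty family of subsets of $X$, closed under supersets. Let $B_{\mathcal U}$ be the poset of $r$-cliques that meet every member of $\mathcal U$. Then*

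$$C(B_{\mathcal U})\longrightarrow\operatorname*{holim}_{U\in\mathcal U}C(B(U,r,1))$$

*is a quasi-isomorphism.*

*Proof.* A flag $\sigma_0\subset\dots\subset\sigma_j$ of $r$-cliques lies in $B(U,r,1)$ exactly when $\sigma_0$ meets $U$. Put $\mathcal U_\sigma=\{U\in\mathcal U:U\cap\sigma=\emptyset\}$. The row of the double complex in chain degree $j$ is then the direct sum, over all such flags in $X$, of the relative cochain complexes $C^*(\mathcal U,\mathcal U_{\sigma_0})$.

The poset $\mathcal U$ has the largest element $X$, so it is contractible. If $\mathcal U_{\sigma_0}$ is nonempty, it has the largest element $X\setminus\sigma_0$, and the relative cohomology vanishes. If it is empty, the cohomology consists of the constants in degree zero. The second case occurs exactly for flags in $B_{\mathcal U}$. Thus the $j$-th row is a resolution of $C_j(B_{\mathcal U})$. The double complex is bounded, and the lemma follows. ∎

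Write $F^m$ for the functor $(Y,r)\mapsto F(Y,r,m)$. For any functor $G$ of $(Y,r)$, define

$$RG(Y,r,m)=\operatorname*{holim}_{U\subseteq X,\ |Y\setminus U|<m}G(U,r).$$

The indexing poset shrinks along morphisms of $\mathcal D$, so $RG$ is a functor on $\mathcal D$. The indices $U$ are exactly those for which $\mathcal D$ has a morphism $(Y,r,m)\to(U,r,1)$. Hence every functor $F$ on $\mathcal D$ has a natural map

$$\eta_F:F\longrightarrow R(F^1).$$

A clique $\sigma$ meets all these $U$ exactly when $|\sigma\cap Y|\ge m$. Lemma 3.1 therefore gives:

**Corollary 3.1.** *The map $\eta_{C(B)}$ is a quasi-isomorphism.*

## 4. Results

### 4.1. Functoriality over $\mathcal D$: a uniqueness theorem

Say that a functor $G$ on the subsets of $X$ *glues at scale $r$* if, whenever $x,y\in Y$ and $d(x,y)>r$, the square

$$\begin{array}{ccc}G(Y\setminus\{x,y\})&\to&G(Y\setminus x)\\ \downarrow&&\downarrow\\ G(Y\setminus y)&\to&G(Y)\end{array}$$

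is a homotopy pushout, that is, its total complex is null. Each $C(SR(-,r,m))$ glues at scale $r$, because no $r$-clique contains both $x$ and $y$.

**Theorem 4.1.** *Consider the following conditions on a scheme $F$.*

**(I)** *If $Y$ is an $r$-clique with at least $m$ points, then $F(Y,r,m)$ is acyclic.*

**(II)** *For each $r$, the functor $F(-,r,1)$ glues at scale $r$, and $F(\emptyset,r,1)$ is null.*

*The scheme $C(SR)$ is robust and satisfies both. Conversely, if $F$ is robust and satisfies both, there is an equivalence of functors to chain complexes*

$$F\simeq C(SR)\oplus E$$

*for some $E$. In particular, the two-parameter persistence module $H_jSR(Y)$ is a direct summand of $H_jF(Y)$ for all $j$ and $Y$. Moreover, the following are equivalent.*

1. *$E$ is null, so that $F\simeq C(SR)$.*
2. *No robust scheme satisfying (I) and (II) has a smaller Betti number than $F$ at any $(Y,r,m)$.*
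3. *$\eta_F$ is a quasi-isomorphism, where $F$ has been replaced by an equivalent functor on $\mathcal D$.*
4. *Each $F(-,r,m)$ glues at scale $r$ and is null on sets with fewer than $m$ points.*

Conditions (I) and (II) mention no simplicial complex. For $m>1$ they say nothing about sets other than cliques. The proof requires a lemma and a second construction.

**Lemma 4.1.** *Let $\psi:G\to G'$ be a natural map of functors that glue at scale $r$. If $\psi$ is a quasi-isomorphism on $\emptyset$ and on all $r$-cliques, then it is one on every subset.*

*Proof.* Any other subset $Y$ contains points $x,y$ with $d(x,y)>r$. Use induction on $|Y|$ and apply the five lemma to the Mayer–Vietoris sequences of the two squares. ∎

For a scheme $F$ satisfying (I), put

$$\Lambda F(Y,r,m)=\operatorname*{hocolim}_{\sigma\in B(Y,r,m)}F(\sigma\cap Y,r,m).$$

This is a scheme. If $F$ is a functor on $\mathcal D$, so is $\Lambda F$, because $|(\sigma\cap Y)\setminus(\sigma\cap Y')|\le|Y\setminus Y'|$. The augmentations and the inclusions $\sigma\cap Y\subseteq Y$ give natural maps

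$$C(B)\xleftarrow{\ \simeq\ }\Lambda F\xrightarrow{\ \alpha\ }F.\tag{1}$$

The left map is a quasi-isomorphism by (I). In particular $\Lambda F(-,r,m)$ glues at scale $r$.

At $m=1$, the map $\alpha$ is a quasi-isomorphism on cliques, being a map of acyclic outputs. If (II) also holds, Lemma 4.1 shows that it is one on every subset. Thus, given (I), condition (II) says exactly that $F^1$ is equivalent to the Rips filtration.

**Proposition 4.1.** *Let $F$ be a functor on $\mathcal D$ satisfying (I), and fix $r$. Let $G$ glue at scale $r$, with $G(\emptyset)$ null. Let $\varphi:F(-,r,1)\to G$ be a natural map that is a quasi-isomorphism on $r$-cliques. Then the composite*

$$\Lambda F\xrightarrow{\ \alpha\ }F\xrightarrow{\ \eta_F\ }R(F^1)\xrightarrow{\ R\varphi\ }RG$$

*is a quasi-isomorphism at $(Y,r,m)$ for all $Y$ and $m$.*

*Proof.* The map $\psi=\varphi\alpha:\Lambda F(-,r,1)\to G$ is a quasi-isomorphism on $\emptyset$ and on cliques. By Lemma 4.1 it is one everywhere, and hence so is $R\psi$.

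By naturality of $\eta$, the composite in question equals $R\psi\circ\eta_{\Lambda F}$. Naturality applied to the left map of (1), together with Corollary 3.1, shows that $\eta_{\Lambda F}$ is a quasi-isomorphism. ∎

*Proof of Theorem 4.1.* We have seen that $C(SR)$ is robust and satisfies (II). In the situation of (I), the poset $SR(Y,r,m)$ has the largest element $Y$, so it is contractible.

For the converse we may assume that $F$ is a functor on $\mathcal D$. Proposition 4.1, with $\varphi$ the identity, shows that $\eta_F\alpha$ is a quasi-isomorphism. Hence $\alpha$ is split injective on homology. Let $E$ be its mapping cone. By the long exact sequence, the natural map

$$F\longrightarrow R(F^1)\oplus E$$

is a quasi-isomorphism. Finally, $R(F^1)\simeq\Lambda F\simeq C(B)\simeq C(SR)$.

Statements 1 and 2 are equivalent because the Betti numbers of $SR$ are finite and those of $F$ exceed them by those of $E$. Statements 1 and 3 are equivalent because $\eta_F\alpha$ is a quasi-isomorphism. Statement 4 holds for $C(SR)$, so 1 implies 4. If 4 holds, then for each $m$ the map $\alpha$ is a quasi-isomorphism on $\emptyset$ and on cliques of every size. Lemma 4.1 then gives 1. ∎

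#### 4.1.1. Comments on the conditions

None of the hypotheses can be omitted. Degree-Rips satisfies (I) and (II) but is not robust, as Theorem 4.2 below shows. The scheme that is Rips for $m=1$ and empty for $m>1$ is robust and satisfies (II). The constant one-point scheme is robust and satisfies (I).

Nor can the summand $E$ be omitted, since one can always attach irrelevant information. For example, add a copy of $H_1SR(Y,r,2)$ in degree one at $m=2$, and nothing at other densities.

### 4.2. The number of clusters

Say that $F$ is *Rips through degree $k$* if $F^1$ is joined to $C(SR)^1$ by a zigzag of natural maps of outputs inducing isomorphisms on $H_j$ for $j\le k$. A scheme satisfying (I) and (II) has this property for all $k$. The next theorem shows that correct higher homology at density one forces many clusters at higher densities.

**Theorem 4.2.** *Let $X$ be partitioned into $m$ parts of sizes $n_1,\dots,n_m$. Suppose that two distinct points are within distance $r$ exactly when they lie in different parts. Let $F$ be a robust scheme that satisfies (I) and is Rips through degree $k\ge m-1$. Then $F(X,r,m)$ has at least $n_1n_2\cdots n_m$ clusters.*

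*Proof.* Assume that $F$ is a functor on $\mathcal D$. Let $G$ be the quotient of $F(-,r,1)$ by the chains of degree greater than $k$ and their boundaries. The Rips complex of every subset of $X$ at scale $r$ has dimension at most $m-1\le k$. Truncating the given zigzag in the same way therefore yields $G\simeq C(SR(-,r,1))$.

The quotient map is a quasi-isomorphism on cliques, by (I). So Proposition 4.1 applies, and $H_0SR(X,r,m)$ injects into $H_0F(X,r,m)$. The poset $SR(X,r,m)$ is discrete, with one element for each choice of a point from every part. ∎

Any partition is realized with $r=1$ by using distances $1$ and $2$. Taking $k+1$ nearly equal parts gives at least $\lfloor n/(k+1)\rfloor^{k+1}$ clusters. Under (I) and (II) we may take parts of size three, which gives $3^{n/3}$ clusters.

Planar data already give exponential growth. For a regular polygon with an even number $n$ of vertices and $r$ just below the diameter, the parts are the antipodal pairs, and there are at least $2^{n/2}$ clusters. Lesnick and McCabe [LM24, Corollary 1.7] used this example for models of $SR$. It now applies to every scheme in Theorem 4.1.

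### 4.3. Weaker forms of robustness

We now treat one deleted point at a time and allow any integer Lipschitz constant $L\ge1$. Fix $r$, and regard $F^m$ as a functor on the subsets of $X$. For such a functor $G$, write $G_{-x}(U)=G(U\setminus x)$.

**Definition 4.1.** A scheme $F$ is *$L$-tolerant* at scale $r$ if, for all $x$ and $m$, the structure map $F^{m+L}\to F^m$ factors through $F^m_{-x}$ after natural quasi-isomorphisms are inverted.

It is *homologically $L$-tolerant* if, for all $Y$, $x$ and $m$, the map of relative homology groups

$$H_*\big(F^{m+L}(Y),F^{m+L}(Y\setminus x)\big)\longrightarrow H_*\big(F^m(Y),F^m(Y\setminus x)\big)$$

is zero. Relative homology here means homology of the mapping cone.

Robust schemes are $1$-tolerant. Tolerance requires no relation between the factorizations for different points. Homological tolerance says only that the effect of one point on homology lasts for at most $L$ units of density.

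**Theorem 4.3.** *Let $F$ satisfy (I) and (II). Let $\omega$ be the largest size of an $r$-clique in $X$, and let $m^*$ be the supremum of those $m$ for which $F(X,r,m)$ is nonempty.*

1. *If $F$ is $L$-tolerant, then $\omega\le m^*\le L\omega$.*
2. *If $F$ is $L$-tolerant, then every class in $H_*SR(X,r,m)$ that survives to density $\lceil m/(L+1)\rceil$ has nonzero image in $H_*F(X,r,m)$ under (1).*
3. *If $F$ is homologically $L$-tolerant, then $\omega\le m^*\le(2^\omega-1)L$.*

*Proof.* Condition (I), applied to a largest clique, gives $m^*\ge\omega$. For a functor $G$ on subsets, put

$$T_l(G)=\operatorname*{holim}_{|X\setminus U|\le l}G(U).$$

Then $T_0(G)=G(X)$. Since (1) is an equivalence at density one, Corollary 3.1 gives

$$T_l(F^1)\simeq C(SR(X,r,l+1)).\tag{2}$$

In particular $T_\omega(F^1)$ is null.

The restriction $T_l(G)\to T_{l-1}(G)$ is surjective. Its kernel is $\bigoplus_{|S|=l}K_S(G)$, where $K_S(G)$ consists of the terms indexed by flags starting at $X\setminus S$. This complex is the total homotopy fibre of $G$ on the cube $X\setminus S\subseteq U\subseteq X$. Total fibres can be computed one direction at a time [Goo92, §1]. Thus for $x\in S$ there is a natural fibre sequence

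$$K_S(G)\to K_{S\setminus x}(G_{-x})\to K_{S\setminus x}(G),\tag{3}$$

where $K_\emptyset(G)=G(X)$. Applying (3) to $G_{-x}$ shows that $K_S(G_{-x})$ is null.

We prove claim 1. By tolerance, lowering the density by $L$ kills $H_*K_S(F^m)$ for every nonempty $S$. The obstruction to lifting a homology class from $T_{l-1}$ to $T_l$ lies in these groups. So every class lifts one step after its density is lowered by $L$.

Suppose $m\ge1+L\omega$ and $\xi\in H_0F(X,r,m)$. Lifting $\omega$ times shows that the image of $\xi$ at density one comes from $T_\omega(F^1)$, and so is zero. Hence $\epsilon(\xi)=0$, which proves the claim.

For claim 2, let $l=\lfloor(m-1)/(L+1)\rfloor$, and suppose that $\xi\in H_*SR(X,r,m)$ has zero image in $F$. The inclusions $B(X,r,m)\subseteq B(U,r,m-l)$ for $|X\setminus U|\le l$, followed by (1), turn $\xi$ into a class in $T_l(F^{m-l})$. This class vanishes in $T_0$, so it comes from the kernel of $T_l\to T_0$.

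That kernel has a filtration with $l$ quotients, each a sum of complexes $K_S$. Its homology is therefore killed by lowering the density by $Ll$. Since $m-l-Ll\ge1$, the class vanishes in $T_l(F^1)$. By (2), $\xi$ vanishes at density $l+1=\lceil m/(L+1)\rceil$.

For claim 3, induction on $|S|$ using (3) shows that lowering the density by $2^{|S|-1}L$ kills the homology of $K_S$. The induction runs simultaneously over $F$ and all the functors $U\mapsto F(U\setminus S')$, and the case $|S|=1$ is the hypothesis. The argument for claim 1 now applies, with total cost $(2^\omega-1)L$. ∎

We use two results about graphs with $n$ vertices.

- For every $c>0$, it is NP-hard to approximate the clique number within a factor $n^{1-c}$ [Zuc07].
- Under the Gap Exponential Time Hypothesis there are $c,s_0>0$ with the following property. For fixed $q\ge s\ge s_0$, no algorithm with running time $O(n^{cs})$ distinguishes clique number at least $q$ from clique number less than $s$ [CCK+20].

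**Corollary 4.1.** *Suppose a method assigns to every finite metric space a scheme satisfying (I) and (II). Consider the problem of deciding whether $F(X,r,m)$ is nonempty.*

1. *If the schemes are $L$-tolerant at every scale, with $L\le n^{1-c}$ for a fixed $c>0$, the problem is NP-hard.*
2. *If they are homologically $L$-tolerant at every scale, with $L$ constant, it has no polynomial time algorithm under the Gap Exponential Time Hypothesis.*

*Proof.* Give a graph the metric that is $1$ on edges and $2$ on other pairs, and take $r=1$. In the first case, $n$ tests determine $\min(m^*,n)$, which is within a factor $L$ of $\omega$. In the second, one test at $m=2^sL$ distinguishes $\omega\ge2^sL$ from $\omega<s$, for every $s$. ∎

## 5. A computable scheme and its metric stability

The exponential lower bound used agreement with the Rips filtration in unbounded degree. In applications only the first few degrees matter, and then the situation is different.

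Call a metric space *labelled* if its points $x$ carry distinct nonzero labels $z_x\in\mathbb K$. The labels are unrelated to the metric. One may take $1,\dots,n\in\mathbb Q$, or work in a sufficiently large finite field of any characteristic.

**Theorem 5.1.** *Fix $k\ge0$. To each labelled space $Y$ one can assign outputs $A(Y,r,m)$ with the following properties.*

1. *(Robustness) On the subsets of any labelled $X$, they form a robust scheme that satisfies (I) and is Rips through degree $k$.*

2. *(Computability) The chain groups of $A(X,r,m)$ in each fixed degree have dimension $O(n^{k+2})$. For $j\le k$, the module $H_jA(X)$ can be computed exactly by a deterministic algorithm using polynomially many field operations.*

3. *(Stability) Suppose that $X$ and $X'$ have the same labels after at most $q$ points are deleted from each, and that the two metrics differ by at most $\delta$ on what remains. Then for $m>q$ there are chain maps*
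$$A(X,r,m)\to A(X',r+\delta,m-q),\qquad A(X',r,m)\to A(X,r+\delta,m-q),$$
*natural in $(r,m)$, whose composites are chain homotopic to the structure maps.*

4. *(Approximation) For $j\le k$ there are maps*
$$H_jSR(X,r,m)\xrightarrow{\ \rho\ }H_jA(X,r,m)\xrightarrow{\ \gamma\ }H_jSR(X,3r,m),$$
*natural in $(r,m)$, such that $\gamma\rho$ and $\rho\gamma$ are the structure maps.*

The factor $3$ is the same as for degree-Rips [BL24, Proposition 3.4]. Unlike that of degree-Rips, the stability bound has no multiplicative loss.

The idea is to replace a set of $m$ points by its Lagrange interpolation weights, as in Reed–Solomon codes and secret sharing [Sha79]. We then retain only moments of bounded degree. Functionals of this kind are the *designs* of proof complexity [Bus98]. Cutting a face ring by linear forms is familiar from algebraic shifting [Kal02], and computing cohomology with polynomials goes back to Sullivan [Sul77].

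### 5.1. The construction

Put $D=k+2$. Let $W_m\subseteq\mathbb K^Y$ be the affine space defined by the equations

$$\ell_p(a):=\sum_{x\in Y}a_x\,p(z_x)-p(0)=0,\qquad p\in\mathbb K[z],\quad\deg p<m.$$

By Lagrange interpolation, every set of at least $m$ points supports a vector of $W_m$. The space $W_1$ is defined by $\sum a_x=1$, and contains the basis vectors $e_x$.

Let $\Delta$ be a simplicial complex with vertices in $Y$. Let $P_j$ be the space of polynomials of total degree at most $D$ in vector variables $a_0,\dots,a_j$, with coordinates $a_{i,x}$. The *support* of a monomial is the set of $x$ for which some $a_{i,x}$ occurs in it. Let $J_j\subseteq P_j$ be spanned by

- the nonconstant monomials whose support is not a face of $\Delta$;
- the products $g\,\ell_p(a_i)$ with $\deg g<D$, $\deg p<m$ and $0\le i\le j$.

**Definition 5.1.** Set $A_j(\Delta,m)=(P_j/J_j)^*$. Omitting or repeating a vector variable makes these spaces a simplicial vector space. Its chain complex is $A(\Delta,m)$, with augmentation $\lambda\mapsto\lambda(1)$. Finally,

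$$A(Y,r,m)=A(DR(Y,r,m),m).$$

If $|Y|<m$, then $DR(Y,r,m)$ is empty and this complex is zero. We use two ways of producing maps.

*Linear substitutions.* Call a family of linear maps $M:\mathbb K^Y\to\mathbb K^{Y'}$ *admissible* from $(\Delta,m)$ to $(\Delta',m')$ if:

(i) for each $M$, every equation of $W_{m'}$ pulls back to an equation of $W_m$;

(ii) for each $\sigma\in\Delta$, the supports of all the vectors $Me_x$, with $x\in\sigma$ and $M$ in the family, have a union that is empty or a face of $\Delta'$.

Substitute for each variable $a'_i$ an expression $Ma_h$ with $M$ in the family. This does not raise degrees, and it carries $J'$ into $J$. For the second kind of generator this follows from (i). For the first, condition (ii) says that a monomial supported on a face can occur only in the pullback of a monomial supported on a face.

Hence each $M$ induces a simplicial map $A(\Delta,m)\to A(\Delta',m')$. Two members $M,M'$ of one family induce chain homotopic maps, by the prism formula

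$$\sum_{i=0}^j(-1)^i\,(Ma_0,\dots,Ma_i,M'a_i,\dots,M'a_j)_*.\tag{4}$$

*Realizations.* Let $f$ be an order-preserving map from a poset $\Pi$ to the faces of $\Delta$ having at least $m$ points. Choose $b_\pi\in W_m$ supported in $f(\pi)$. For $\pi_0\le\dots\le\pi_j$, evaluation at $(b_{\pi_0},\dots,b_{\pi_j})$ annihilates $J_j$. This defines a map from the chains on the nerve of $\Pi$ to $A(\Delta,m)$, which we call a *realization* of $f$. The prism formula shows that its homotopy class does not depend on the choices.

For $m=1$, fix a point $x(\sigma)$ in each nonempty set $\sigma$, and take $b_\sigma=e_{x(\sigma)}$. This gives a realization $\iota$ of the identity of the face poset of $\Delta$, natural in $\Delta$.

**Proposition 5.1.** *The map $\iota_*:H_j(\Delta)\to H_jA(\Delta,1)$ is an isomorphism for $j\le k$.*

*Proof.* First suppose that $\Delta$ is a full simplex. The variables outside it can be discarded. For a vertex $x$, the substitution $(a_0,\dots,a_j)\mapsto(e_x,a_0,\dots,a_j)$ then contracts the augmented complex. So $\iota$ is a quasi-isomorphism. This also holds when $\Delta$ is empty. Every other $\Delta$ is a union of two proper subcomplexes $\Delta_1$ and $\Delta_2$.

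*Claim.* For $j<D$, the sequence

$$0\to A_j(\Delta_1\cap\Delta_2,1)\to A_j(\Delta_1,1)\oplus A_j(\Delta_2,1)\to A_j(\Delta,1)\to0$$

is exact.

Let $S(\Delta)$ be the graded ring of polynomials in $a_0,\dots,a_j$ modulo the nonconstant monomials not supported on a face. Put $\theta_i=\sum_xa_{i,x}$. Homogenization by $\theta_0$ is a surjection $S_{\le D}\to S_D$ with kernel $(\theta_0-1)S_{\le D-1}$. It therefore identifies

$$P_j/J_j\;\cong\;S_D\Big/\sum_{i=1}^j(\theta_i-\theta_0)S_{D-1}.$$

The right side is $H_0$ of the degree $D$ part $\operatorname{Kos}(\Delta)$ of the Koszul complex of $\theta_1-\theta_0,\dots,\theta_j-\theta_0$. This complex involves only the spaces $S_e$ with $e\ge D-j>0$. Each has as a basis the monomials of degree $e$ supported on faces. Restriction thus gives an exact sequence

$$0\to\operatorname{Kos}(\Delta)\to\operatorname{Kos}(\Delta_1)\oplus\operatorname{Kos}(\Delta_2)\to\operatorname{Kos}(\Delta_1\cap\Delta_2)\to0.$$

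For the empty complex, $\operatorname{Kos}$ is zero. For a full simplex, $S$ is a polynomial ring and the forms $\theta_i-\theta_0$ are linearly independent, so the higher Koszul homology vanishes. By the long exact sequence and induction on the number of faces, it vanishes for every $\Delta$. The sequence of groups $H_0$ is therefore short exact. Dualizing proves the claim.

Now let $N(\Delta)$ be the mapping cone of $\iota$. The corresponding sequence for $N$ is also exact in degrees less than $D$. We show by induction on $\Delta$ that $H_jN(\Delta)=0$ for all $j<D$.

Lift a $j$-cycle to $N(\Delta_1)\oplus N(\Delta_2)$. The boundary of the lift comes from a $(j-1)$-cycle in $N(\Delta_1\cap\Delta_2)$, which bounds by induction. So the lift can be corrected to a cycle, and this bounds by induction. Hence $H_jN(\Delta)=0$ for $j\le k+1$, which proves the proposition. ∎

### 5.2. Proof of Theorem 5.1

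*Claim 1.* Let $u=(Y,r,m)$ and $v=(Y',r',m')$. If $r\le r'$, let $\mathcal E(u,v)$ be the set of polynomials $t$ such that

$$t(0)=1,\qquad\deg t\le m-m',\qquad t(z_x)=0\ \text{ for all }x\in Y\setminus Y'.$$

Otherwise let it be empty. This set is nonempty exactly when $\mathcal D$ has a morphism $u\to v$. Multiplication of polynomials makes $\mathcal E$ a category.

Put $M_te_x=t(z_x)e_x$, read as zero for $x\notin Y'$. The family $\{M_t:t\in\mathcal E(u,v)\}$ is admissible. Condition (i) holds because

$$\ell_p(M_ta)=\ell_{tp}(a),\qquad\deg(tp)<m\ \text{ whenever }\deg p<m'.\tag{5}$$

Condition (ii) holds because, for $\sigma\in DR(Y,r,m)$, every point of $\sigma\cap Y'$ retains at least $m'$ neighbours in $Y'$. Taking $t=1$ makes $A$ a scheme.

To obtain a functor on $\mathcal D$, we use the standard bar construction, cf. [DK87]. Regard $\mathcal E(u,v)$ as the simplicial set whose $j$-simplices are all tuples $(t_0,\dots,t_j)$. It is contractible when nonempty. Such a tuple acts on $A_j$ by the substitution $(M_{t_0}a_0,\dots,M_{t_j}a_j)$, compatibly with composition, faces and degeneracies.

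Let $\widehat A(v)$ be the total complex of the bar construction whose $q$-th term is the simplicial vector space

$$\bigoplus_{u_0\to\dots\to u_q\to v\ \text{in }\mathcal D}\mathbb K\big[\mathcal E(u_q,v)\times\mathcal E(u_{q-1},u_q)\times\dots\times\mathcal E(u_0,u_1)\big]\otimes A(u_0).$$

Define $\widetilde A(v)$ by omitting the factor $\mathcal E(u_q,v)$. Then $\widetilde A$ is a functor on $\mathcal D$, by inclusion of summands. The action map $\widehat A\to A$ is a quasi-isomorphism by the usual extra degeneracy. The projection $\widehat A\to\widetilde A$ is one because the omitted factors are contractible. Both are natural over $\mathcal I$ and preserve augmentations. Thus $A$ is robust.

If $Y$ is an $r$-clique with at least $m$ points, then $DR(Y,r,m)$ is the full simplex on $Y$, and there is some $b\in W_m$. The substitution $(a_0,\dots,a_j)\mapsto(b,a_0,\dots,a_j)$ contracts the augmented complex, which gives (I). Since $DR(Y,r,1)$ is the Rips complex, Proposition 5.1 shows that $A$ is Rips through degree $k$.

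*Claim 2.* We have

$$\dim A_j\le\dim P_j=\binom{(j+1)n+D}{D}.$$

The subspace $A_j\subseteq P_j^*$ is the annihilator of an explicit list of polynomially many vectors, since one may take $g$ and $p$ to be monomials. The structure maps in $r$ and $m$ are inclusions of these subspaces. Only $O(n^2)$ values of $r$ and $n$ values of $m$ matter. Gaussian elimination computes the homology groups and the maps between them.

*Claim 3.* Let $S\subseteq X$ be the set of deleted points, and put $t=\prod_{x\in S}(1-z/z_x)$. Consider $M_t:\mathbb K^X\to\mathbb K^{X'}$. It satisfies (i) by (5), with $m'=m-q$.

If $\sigma\in DR(X,r,m)$, then $\sigma\setminus S$ has diameter at most $r+\delta$ in $X'$. Each of its points has at least $m-q$ points of $X'$ within distance $r+\delta$. This gives (ii), and hence the first map. Define $t'$ and the second map symmetrically.

Each composite is induced by a diagonal matrix. That matrix and the identity together form an admissible family, so (4) gives the required homotopy.

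*Claim 4.* We may assume $m\le n$. Write $\Delta=DR(X,r,m)$. Every element of $SR(X,r,m)$ is a face of $\Delta$. Let $\rho$ be induced by a realization of this inclusion.

For $\sigma\in\Delta$, let $\nu(\sigma)$ be the set of points within distance $r$ of some point of $\sigma$. It contains $\sigma$ and is a $3r$-clique with at least $m$ points. Define $\gamma$ as the composite

$$H_jA(\Delta,m)\longrightarrow H_jA(\Delta,1)\xrightarrow{\ \iota_*^{-1}\ }H_j(\Delta)\xrightarrow{\ \nu_*\ }H_jSR(X,3r,m).$$

Both $\rho$ and $\gamma$ are natural in $(r,m)$. Realizations do not depend on choices, so $\gamma\rho$ is induced by the restriction of $\nu$ to $SR(X,r,m)$. This is homotopic to the inclusion, because $\sigma\subseteq\nu(\sigma)$.

For $\rho\gamma$, choose $b_x\in W_m$ for every $x\in X$, supported in $\nu(\{x\})$ whenever $x$ is a vertex of $\Delta$. Let $\beta$ be the linear map with $\beta e_x=b_x$. For $\deg p<m$,

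$$\ell_p(\beta a)=p(0)\Big(\sum_xa_x-1\Big).$$

For $x\in\sigma\in\Delta$, the support of $\beta e_x$ lies in $\nu(\sigma)$. Hence $\beta$ is admissible from $(\Delta,1)$ to $(DR(X,3r,m),m)$.

Both $\beta_*\iota_*$ and $\rho\nu_*$ are induced by realizations of $\nu$, so they agree. Thus $\rho\gamma$ is the map induced by $\beta$ on $H_jA(\Delta,m)$. With source $(\Delta,m)$, the map $\beta$ and the identity form an admissible family, again because $\sigma\subseteq\nu(\sigma)$. By (4), $\rho\gamma$ is the structure map. ∎

**Remark 5.1.** Suppose that $|X|=|X'|=n$ and that the uniform measures are at Gromov–Prohorov distance less than $\varepsilon$. The theorems of Strassen and Birkhoff give a bijection that moves all but at most $\varepsilon n$ points by at most $\varepsilon$ in a common ambient space. With labels matched by this bijection, claim 3 applies with $\delta=2\varepsilon$ and $q=\lfloor\varepsilon n\rfloor$.

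**Remark 5.2.** The module $H_jA(X)$ may depend on the labels. If the labels are independent indeterminates in a rational function field, any relabelling is induced by a field automorphism. The ranks of all structure maps are then invariants of the metric space. The inequalities between ranks implied by claim 3 then hold with no reference to labels.

## 6. Robustness and bootstrap clustering

Given subsamples $S_1,\dots,S_N$ of $X$, Carlsson and Mémoli consider the zigzag

$$S_1\to S_1\cup S_2\leftarrow S_2\to\cdots\leftarrow S_N.$$

They propose that compatible families of clusters in it should describe the whole data set; see also [CdS10]. Lemma 3.1 gives an exact statement if compatibility is imposed at the chain level, over all sets containing some $S_i$. The complex of compatible families is then equivalent to the chain complex of the poset of cliques meeting every sample. If the samples are all the subsets of size $s$, this poset is $SR(X,r,n-s+1)$.

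Robust schemes also give information about the zigzag itself.

**Proposition 6.1.** *Let $F$ be robust and Rips through degree $k$, and let $j\le k$. Suppose that each $S_i$ omits fewer than $m$ points of $X$. Then the barcode of the zigzag, in degree $j$ Rips homology at scale $r$, has at least*

$$\operatorname{rank}\big(H_jF(X,r,m)\to H_jF(X,r,1)\big)$$

*bars of full length.*

*Proof.* By functoriality over $\mathcal D$, the displayed map factors through the canonical map from the limit of the zigzag to its colimit. On an interval summand, the canonical map has rank one if the interval has full length. Otherwise it factors through a zero space. ∎

With $F=A$, one polynomial time computation gives a bound that is valid for all choices of the subsamples, including adversarial ones. By contrast, deciding exactly whether a persistent feature survives all deletions of a given size is NP-hard in general [RHS26].

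## 7. Discussion

Carlsson and Mémoli expected that constraints on a functor would often determine a universal solution. For robustness there are two natural candidates. One is assembled from the sets that must count as clusters. The other consists of the compatible families that survive all permitted deletions. They coincide, and this is why subdivision-Rips cannot be avoided.

Lemma 3.1 uses nothing about cliques beyond their forming a poset of subsets. The splitting argument therefore applies equally with Čech simplices, provided (II) is replaced by the requirement that $\alpha$ be a quasi-isomorphism at density one.

The results have limits. The splitting concerns chain complexes, and we do not assert a retraction of spaces. The lower bounds assume functoriality under inclusions. The scheme $A$ is a bifiltered chain complex rather than a small simplicial bifiltration. Its stability is proved for counting measures, so it does not compare normalized measures on samples of very different sizes.

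Within these limits, the cost of robustness is determined up to a factor of $n$. A robust scheme satisfying (I) that is Rips through degree $k$ needs on the order of $n^{k+1}$ clusters in the worst case, and chain groups of dimension $O(n^{k+2})$ suffice. One that is Rips in all degrees needs exponentially many.
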